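# A short proof of the equivalence of projected and isotropic Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menon, Stromme and Vacher showed that damping the noise of Langevin dynamics along the orbits of an isometric group action has the same effect on the marginal laws as adding a drift towards orbits of small volume. We give a short proof. We rotate the particle by a group-valued process driven by the particle's own Brownian motion. Itô's product rule then turns one equation into the other, and Jacobi's formula identifies the extra drift. The argument uses no curvature, quotient manifold or Fokker–Planck equation, and it allows the noise to degenerate.

## 1 Introduction

Over-parameterized models often have continuous symmetries that leave the loss on every sample unchanged. The noise of stochastic gradient descent is then perpendicular to the orbits of the symmetry group, and one would like to know which parameters such noise favors. Menon, Stromme and Vacher [MSV26] answered this question for a diffusion model. The purpose of this paper is to simplify the proof of their theorem.

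**The two dynamics.** Let $G\subset O(d)$ be a closed subgroup and let $f,\alpha,\beta\colon\mathbb R^d\to\mathbb R$ be $G$-invariant. Write $\mathcal O_x$ for the orbit of $x$, $Q_x$ for the orthogonal projection onto $T_x\mathcal O_x$, and $P_x:=I-Q_x$. The result [MSV26, Theorem 3] says that, from a $G$-invariant initial law, the equations

$$
dX_t=-\nabla f(X_t)\,dt+\sqrt2\,\big(\alpha(X_t)P_{X_t}+\beta(X_t)Q_{X_t}\big)\,dB_t, \tag{1.1}
$$

$$
dY_t=-\big(\nabla f(Y_t)+(\alpha^2-\beta^2)(Y_t)\,\nabla\log\operatorname{vol}\mathcal O_{Y_t}\big)\,dt+\sqrt2\,\alpha(Y_t)\,dB_t \tag{1.2}
$$

have the same marginal laws.

**Main contribution.** We prove this theorem by exhibiting a process $g_t\in G$, the solution of a linear equation, for which $g_tX_t$ solves (1.2). The point is to drive $g_t$ by the *same* Brownian motion as $X_t$. Noise amplitudes along the orbit then add, so one rotation changes $\beta$ into $\alpha$, whichever is larger. The Itô correction is a multiple of one vector field, with coefficient

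$$
(\alpha-\beta)^2+2\beta(\alpha-\beta)=\alpha^2-\beta^2 .
$$

Differentiating a determinant shows that this field is $-\nabla\log\operatorname{vol}\mathcal O_x$.

**Organization of the paper.** Section 2 states two preliminary facts, whose proofs are in Appendix A. Section 3 states the theorem and works out an example. Section 4 proves the theorem.

**Related work.** The only earlier proofs we know of are the two in [MSV26]. They share three ingredients:

- the identity between mean curvature and the gradient of the log volume, proved there using slices, a Riemannian structure on the quotient, and integration by parts;
- a separate lemma showing that the laws stay $G$-invariant;
- a uniqueness theorem for Fokker–Planck equations [BKRS15, Theorem 9.4.3].

Their PDE proof adds a formula for Hessians of invariant functions in terms of the second fundamental form. Their coupling proof drives $g_t$ by independent noise, which can only increase the variance along orbits. It therefore needs a third diffusion and two group-valued processes, and it also compares the second fundamental forms of $G$ and $\mathcal O_x$. We take from [MSV26] the ansatz $g_tX_t$ and the use of Haar averaging, but need none of the steps just listed.

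The freedom to alter a symmetric diffusion along orbits is well known in stochastic quantization. Zwanziger [Zwa81] altered the drift. Hüffel and Kelnhofer [HK98] also added a tangential term driven by the original noise, working formally and in local coordinates for Yang–Mills theory. This is the closest precedent for our choice of noise, and the pseudo-inverse in (2.1) appears there as a connection form. Elworthy, Le Jan and Li [ELL04] factor equivariant diffusions on principal bundles into a horizontal process and a group-valued process.

Mean curvature drifts on quotients appear in [Pau90, Car90, HIM23]. When the quotient is a smooth manifold, [XWL+26] shows that an equivariant diffusion and its horizontal counterpart generate the same distribution. The geometry of the orbit volume is classical [Car90, Pac03], and Proposition 1(b) below is an algebraic form of the known formula for its gradient.

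**Notation.** The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$, the coordinates of $B_t$ are $B_t^i$, and $\mathcal L(X)$ is the law of $X$. Matrices carry the Frobenius inner product. Volumes of submanifolds refer to the induced metric, with counting measure in dimension zero.

## 2 Preliminaries

### 2.1 Isometric group actions and orbit types

The Lie algebra $\mathfrak g$ of $G$ consists of skew-symmetric matrices. The tangent space $T_x\mathcal O_x$ is the image of the linear map

$$
K_x\colon\mathfrak g\to\mathbb R^d,\qquad K_xA:=Ax .
$$

The *regular set* $\mathbb R^d_{\rm reg}$ consists of the points where $K_x$ has its maximal rank $m$. Let $G_x$ be the stabilizer of $x$. The principal orbit theorem [Bre72, Theorem IV.3.1] gives a $G$-invariant set $\mathbb R^d_{\rm pr}\subset\mathbb R^d_{\rm reg}$, open and dense in $\mathbb R^d$, on which all stabilizers are conjugate.

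### 2.2 The gradient of the orbit volume

The matrix $K_xK_x^\top$ is positive semidefinite, and its kernel is the image of $P_x$. So $M_x:=K_xK_x^\top+P_x$ is positive definite, and we may set

$$
A_i(x):=K_x^\top M_x^{-1}e_i\in\mathfrak g,\qquad H(x):=\sum_{i=1}^dA_i(x)\,e_i\in\mathbb R^d. \tag{2.1}
$$

Here $K_x^\top M_x^{-1}$ is the pseudo-inverse of $K_x$. In words, $A_i(x)$ is the smallest infinitesimal rotation in $\mathfrak g$ that moves $x$ with velocity $Q_xe_i$.

**Proposition 1** (Gradient of the log volume).

*(a) The set $\mathbb R^d_{\rm reg}$ is open. On it, $P,Q,M,A_i,H$ are smooth, and*

$$
A_i(x)\,x=Q_xe_i,\qquad \sum_iA_i(x)P_xe_i=0,\qquad \sum_iA_i(x)Q_xe_i=H(x). \tag{2.2}
$$

*(b) On $\mathbb R^d_{\rm pr}$, the orbit volume is smooth and $\nabla\log\operatorname{vol}\mathcal O_x=-H(x)$.*

At regular points outside $\mathbb R^d_{\rm pr}$ the embedded volume can jump. For the circle action $(z,w)\mapsto(e^{i\theta}z,e^{2i\theta}w)$ on $\mathbb C^2$, it equals $2\pi(|z|^2+4|w|^2)^{1/2}$ if $z\ne0$, but $2\pi|w|$ if $z=0$. At such points, $\nabla\log\operatorname{vol}\mathcal O_x$ in (1.2) means the continuous extension from $\mathbb R^d_{\rm pr}$, which is $-H$ by Proposition 1. This is the drift used in [MSV26], where it is identified with minus the mean curvature, a continuous field on $\mathbb R^d_{\rm reg}$. Products with a function compactly supported in $\mathbb R^d_{\rm reg}$ are extended by zero to all of $\mathbb R^d$.

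### 2.3 Stochastic calculus

Besides Itô's formula, we use three textbook facts.

- An SDE with globally Lipschitz coefficients and a square-integrable initial condition has a unique strong solution, and every weak solution with the same initial law has the same law [KS91, Theorems 5.2.5 and 5.2.9, Proposition 5.3.20].
- If $k_t\in O(d)$ is continuous and adapted, then $\int_0^tk_s\,dB_s$ is a Brownian motion, by Lévy's characterization [KS91, Theorem 3.3.16].
- A linear SDE with bounded, continuous, adapted coefficients has a unique solution for all times [Pro05, Chapter V, Theorem 7].

The next lemma is also classical [HL86].

**Lemma 2** (Stochastic exponentials stay in $G$). *Let $C_1,\dots,C_d$ be bounded, continuous, adapted processes in $\mathfrak g$. Almost surely, the matrix solution of*

$$
dg_t=g_t\sum_i\big(\sqrt2\,C_i\,dB^i_t+C_i^2\,dt\big),\qquad g_0=I, \tag{2.3}
$$

*lies in $G$ for all $t\ge0$.*

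## 3 Main result

**Theorem 3** (Equivalence of the two dynamics). *Let $G\subset O(d)$ be a closed subgroup and let $f,\alpha,\beta\colon\mathbb R^d\to\mathbb R$ be smooth and $G$-invariant. Assume that $\nabla f$ and $\alpha$ are globally Lipschitz and that $\alpha-\beta$ has compact support contained in $\mathbb R^d_{\rm reg}$. Start (1.1) and (1.2) from a law $\mu$ with finite second moment. Then each equation has a unique strong solution, and:*

1. *There is a continuous adapted process $g_t\in G$ such that $(g_tX_t)_{t\ge0}$ has the same law as $(Y_t)_{t\ge0}$.*
2. *If $\mu$ is $G$-invariant, then $\mathcal L(X_t)=\mathcal L(Y_t)$ for every $t\ge0$.*

Well-posedness and part 2 make up [MSV26, Theorem 3], which assumes in addition that $\alpha>0$ and $\beta\ge0$. Part 1 is a by-product of the proof.

**Example 4** (Rotations of the plane). Let $G=SO(2)$ and let $J$ be the rotation by $\pi/2$. Then $A_i(x)=\langle Jx,e_i\rangle J/\|x\|^2$, so

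$$
H(x)=\frac{J^2x}{\|x\|^2}=-\nabla\log(2\pi\|x\|).
$$

The process $g_t$ constructed below is the rotation by the angle

$$
\theta_t=\sqrt2\int_0^t\frac{(\alpha-\beta)(X_s)}{\|X_s\|^2}\,\langle JX_s,dB_s\rangle .
$$

It amplifies or cancels the angular noise that $X_t$ receives.

## 4 Proof: coupling the two SDEs with one Brownian motion

### 4.1 A common form for the two SDEs

For $\gamma\in\{\alpha,\beta\}$, put

$$
b_\gamma:=-\nabla f+(\gamma^2-\beta^2)H,\qquad \sigma_\gamma:=\alpha P+\gamma Q=\alpha I+(\gamma-\alpha)Q,
$$

and consider

$$
dZ_t=b_\gamma(Z_t)\,dt+\sqrt2\,\sigma_\gamma(Z_t)\,dB_t. \tag{4.1}
$$

This is (1.1) when $\gamma=\beta$. By Proposition 1(b), it is (1.2) when $\gamma=\alpha$. By Proposition 1(a), the terms $(\gamma^2-\beta^2)H$ and $(\gamma-\alpha)Q$ are smooth and compactly supported. Hence $b_\gamma$ and $\sigma_\gamma$ are globally Lipschitz, which gives unique strong solutions and uniqueness in law.

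The coefficients are also equivariant:

$$
b_\gamma(kx)=k\,b_\gamma(x),\qquad \sigma_\gamma(kx)\,k=k\,\sigma_\gamma(x)\qquad(k\in G). \tag{4.2}
$$

Indeed, $k$ is orthogonal and maps $T_x\mathcal O_x$ onto $T_{kx}\mathcal O_x$, so $Q_{kx}k=kQ_x$. Gradients of invariant functions are equivariant by the chain rule. This applies to $\nabla f$, and to $H$ on $\mathbb R^d_{\rm pr}$, hence on $\mathbb R^d_{\rm reg}$ by continuity.

### 4.2 Changing the noise along the orbits

Let $X$ solve (1.1), fix $\gamma\in\{\alpha,\beta\}$, and let $g_t$ solve (2.3) with the same Brownian motion and with

$$
C_i:=(\gamma-\beta)(X_t)\,A_i(X_t).
$$

The function $(\gamma-\beta)A_i$ is smooth and compactly supported, so Lemma 2 gives $g_t\in G$. With all coefficients evaluated at $X_t$, Itô's product rule reads

$$
d(g_tX_t)=g_t\Big[-\nabla f+\sum_iC_i\big(C_iX_t+2\sigma_\beta e_i\big)\Big]dt+\sqrt2\,g_t\sum_i\big(\sigma_\beta e_i+C_iX_t\big)\,dB_t^i .
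$$

By (2.2) we have $C_iX_t=(\gamma-\beta)Qe_i$. Therefore $\sigma_\beta e_i+C_iX_t=\sigma_\gamma e_i$ and, by (2.2) again,

$$
\sum_iC_i\big(C_iX_t+2\sigma_\beta e_i\big)=(\gamma-\beta)\sum_iA_i\big(2\alpha P+(\gamma+\beta)Q\big)e_i=(\gamma^2-\beta^2)H .
$$

These identities also hold when $X_t\notin\mathbb R^d_{\rm reg}$, since there $\gamma=\beta$ and $C_i=0$. Thus

$$
d(g_tX_t)=g_t\big(b_\gamma(X_t)\,dt+\sqrt2\,\sigma_\gamma(X_t)\,dB_t\big). \tag{4.3}
$$

### 4.3 Completing the proof

Let $U$ be a random element of $G$ independent of $(X_0,B)$, and include it in the $\sigma$-field at time zero. Set

$$
Z_t:=Ug_tX_t,\qquad W_t:=\int_0^tUg_s\,dB_s .
$$

Then $W$ is a Brownian motion, and (4.2) and (4.3) give

$$
dZ_t=b_\gamma(Z_t)\,dt+\sqrt2\,\sigma_\gamma(Z_t)\,dW_t,\qquad Z_0=UX_0 .
$$

Taking $U=I$ and $\gamma=\alpha$ proves part 1, by uniqueness in law.

For part 2, let $U$ have the Haar distribution. Since $\mu$ is invariant, $Z_0$ has law $\mu$. Since $U$ is independent of $(g_t,X_t)$, the product $Ug_t$ is Haar distributed conditionally on $(g_t,X_t)$. Hence $\mathcal L(Z_t)=\mathcal L(UX_t)$. By uniqueness in law, the solution of (4.1) started from $\mu$ has law $\mathcal L(UX_t)$ at time $t$, *for either choice of $\gamma$*. Taking $\gamma=\beta$ and then $\gamma=\alpha$ yields

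$$
\mathcal L(X_t)=\mathcal L(UX_t)=\mathcal L(Y_t).\qquad\blacksquare
$$

## 5 Discussion

Equations (1.1) and (1.2) describe one motion seen from two frames, one of which rotates randomly. The volume drift is the Itô correction for this change of frame. The support condition on $\alpha-\beta$ served to keep the coefficients Lipschitz and the $C_i$ bounded. Our argument does not settle the question raised in [MSV26] about the fully projected case $\alpha\equiv1$, $\beta\equiv0$, where the particle may reach singular orbits.

## A Proofs for Section 2

**Proof of Proposition 1.** (a) Let $x_0$ be regular, and choose $E_1,\dots,E_m\in\mathfrak g$ such that the vectors $E_jx_0$ are linearly independent. For $x$ near $x_0$, the matrix $N$ with columns $E_jx$ still has rank $m$. Since $m$ is maximal, $x$ is regular and $Q_x=N(N^\top N)^{-1}N^\top$. This gives openness and all the smoothness claims.

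We now drop the subscript $x$. From $K^\top P=0$ we get $MP=PM=P$, so

$$
M^{-1}P=PM^{-1}=P. \tag{A.1}
$$

Hence $A_ix=KK^\top M^{-1}e_i=(M-P)M^{-1}e_i=Qe_i$. Since $P$ is symmetric and $K^\top M^{-1}P=K^\top P=0$,

$$
\sum_iA_iPe_i=\sum_{i,j}P_{ij}A_ie_j=\sum_j\big(K^\top M^{-1}Pe_j\big)e_j=0 .
$$

The last identity in (2.2) follows from $Q=I-P$.

(b) For a submersion between compact Riemannian manifolds, the coarea formula [Fed69, Theorem 3.2.22] equates the integral of the Jacobian over the source with the integral of the fiber volume over the target. The Jacobian is the product of the nonzero singular values of the differential.

Apply this to the map $G\to\mathcal O_x$, $k\mapsto kx$. Its differential at $k$ sends $kA$ to $kK_xA$ for $A\in\mathfrak g$, so its Jacobian is the constant $\sqrt{\det M_x}$. Its fibers are the cosets $kG_x$, each isometric to $G_x$. Therefore

$$
\operatorname{vol}G\cdot\sqrt{\det M_x}=\operatorname{vol}G_x\cdot\operatorname{vol}\mathcal O_x .
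$$

Conjugate stabilizers are isometric, so on $\mathbb R^d_{\rm pr}$ we have $\log\operatorname{vol}\mathcal O_x=\frac12\log\det M_x+\text{const}$.

Let a prime denote the derivative in a direction $v\in\mathbb R^d$. Since $K_x$ is linear in $x$, we have $K'=K_v$. Jacobi's formula $(\log\det M)'=\operatorname{tr}(M'M^{-1})$ gives

$$
\tfrac12(\log\det M)'=\operatorname{tr}(K_vK^\top M^{-1})+\tfrac12\operatorname{tr}(P'M^{-1}).
$$

The last term vanishes. Indeed, $P'=PP'+P'P$ and (A.1) give $\operatorname{tr}(P'M^{-1})=\operatorname{tr}P'$, and $\operatorname{tr}P=d-m$ is constant. Since each $A_i$ is skew-symmetric, the remaining term is

$$
\operatorname{tr}(K_vK^\top M^{-1})=\sum_i\langle e_i,A_iv\rangle=-\sum_i\langle A_ie_i,v\rangle=-\langle H,v\rangle.\qquad\blacksquare
$$

**Proof of Lemma 2.** Since $G$ is closed, it is the zero set of a smooth function $\psi_0\ge0$ on $\mathbb R^{d\times d}$ [Lee13, Theorem 2.29]. The Haar average $\psi(h):=\int_G\psi_0(hk)\,dk$ is smooth, has zero set $G$, and satisfies $\psi(he^{sC})=\psi(h)$ for every matrix $h$, every $C\in\mathfrak g$ and every $s\in\mathbb R$. Differentiating once and twice at $s=0$ gives

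$$
D\psi(h)[hC]=0,\qquad D\psi(h)[hC^2]+D^2\psi(h)[hC,hC]=0 .
$$

So, by Itô's formula,

$$
d\psi(g_t)=\sqrt2\sum_iD\psi(g_t)[g_tC_i]\,dB_t^i+\sum_i\Big(D\psi(g_t)[g_tC_i^2]+D^2\psi(g_t)[g_tC_i,g_tC_i]\Big)dt=0 .
$$

Hence $\psi(g_t)=\psi(I)=0$, that is, $g_t\in G$ for all $t$. $\blacksquare$
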